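# Sharper Shuffle-Private Histograms from Two or Three Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheu and Zhilyaev gave an $(\varepsilon,\delta)$-differentially private shuffle protocol for $d$-bin histograms in which each user sends $k+1$ messages. Its count error is $O(\log d+\varepsilon^{-1}\sqrt{\log d\log(1/\delta)})$ for every $k$. We improve both terms. With three messages per user in expectation, the factor $\varepsilon^{-1}$ in the second term drops to nearly $\varepsilon^{-1/2}$, until the error reaches the central-model rate $O(\varepsilon^{-1}\log d)$. With two it drops to nearly $\varepsilon^{-3/4}$. A second protocol sends at most $k+1$ messages in the worst case, divides the first term by at least $k$, and makes the influence of corrupt users independent of $k$. For large domains we prove that its error is optimal up to a constant factor.

## 1 Introduction

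Each of $n$ users holds an item from $[d]$, and an analyst wants to learn how many users hold each item. We measure the maximum error over all $d$ counts. Dividing by $n$ gives the error in frequencies. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta<1/100,\qquad L=\ln(100d),\qquad \Lambda=\ln(2/\delta).$$

A trusted curator can achieve error $O(\min(L,\Lambda)/\varepsilon)$, which is optimal whenever it is below $n$ [BNS16, Vad17]. Without a trusted party, the error grows like $\sqrt n$ [BS15]. In the shuffle model [BEM+17, CSU+19], users trust only a service that permutes their messages. Every message must be anonymized separately, so the number of messages per user is a basic cost.

Cheu and Zhilyaev [CZ21] showed that two messages already come close to central accuracy. Their main theorem assumes $n=\Omega(L+\Lambda/\varepsilon^2)$. For any $k\ge1$, it gives a protocol with $k+1$ messages of $d$ bits each and error
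$$O\left(L+\frac{\sqrt{L\Lambda}}{\varepsilon}\right),\tag{1}$$
in which $m$ corrupt users can shift a count by $O(km)$. Later work shortened the messages [LWY22]. To our knowledge, it did not go below $\sqrt{L\Lambda}/\varepsilon$ with a constant number of messages when $d\ge n$.

Bound (1) exceeds the central error both when $L\ll\Lambda$ and when $L\gg\Lambda$, and raising $k$ changes only its constant. This suggests a question:

> *Can a few messages per user give smaller error than (1), and how much accuracy do further messages buy?*

### 1.1 Our Contributions

**Theorem 1.1 (Informal).** *Let $n=\Omega(\Lambda/\varepsilon^2)$ and let $\eta>0$ be a constant. The following hold for $(\varepsilon,\delta)$-shuffle private histograms.*

*i. For every $d$ and $k\ge2$, there is a protocol with $k+1$ messages per user in expectation and error*
$$O\left(\frac L\varepsilon+\sqrt{\frac{L\Lambda}{k\,\varepsilon^{1+\eta}}}\right).$$
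*With two messages in expectation, the error is $O\big(L/\varepsilon+\varepsilon^{-3/4}\sqrt{L\Lambda\ln(2/\varepsilon)}\big)$.*

*ii. For every $d$ and $k\ge1$, there is a protocol with at most $k+1$ messages per user and error*
$$O\left(\frac{L}{k\ln\big(e+\varepsilon^2L/(k^2\Lambda)\big)}+\frac{\sqrt{L\Lambda}}{\varepsilon}\right).$$
*Its messages have $O(\log n+\log L)$ bits, and $m$ corrupt users can shift a count by at most $4m$.*

*iii. If $d\ge n^2$ and $\delta\le n^{-2}$, every protocol with $k+1$ messages per user in expectation has error*
$$\Omega\left(\min\left\{n,\ \frac{L}{k\ln\big(e+\varepsilon L/(k\Lambda)\big)}\right\}\right).$$

Part i is our main result, and it addresses $L\le\Lambda$. There it improves (1) by a factor of order $\min\{\sqrt{\Lambda/L},\sqrt{k/\varepsilon^{1-\eta}}\}$. In particular, **three messages in expectation give the optimal central error whenever $L\le\Lambda\le L/\varepsilon^{1-\eta}$**. The gain can be polynomial in $n$. For $d=n^2$, $\varepsilon=n^{-1/4}$ and $\Lambda=n^{1/5}$, bound (1) exceeds $n^{0.35}$, while ours is the optimal $O(n^{1/4}\log n)$.

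Parts ii and iii address $L\ge\Lambda$. Part ii is asymptotically at least as good as the theorem of [CZ21] in every parameter. The two parts match when $L/\Lambda\ge(k/\varepsilon)^{2+\eta}$, so the optimal error there is $\Theta(\min\{n,L/(k\ln(e+L/\Lambda))\})$.

Part i uses public randomness and bounds the number of messages only in expectation. When $\varepsilon$ and $k$ are both constant and $L\le\Lambda$, our bounds have the same order as (1). We do not know whether the square-root terms in Parts i and ii are optimal.

**Techniques.** Correlated noise [GKMP20, GKMPS21] gives a counter with error $O(1/\varepsilon)$. It costs about $\Lambda/\varepsilon$ canceling "flood" messages, so we can afford only about $\varepsilon n/\Lambda$ counters, and many items must share each one.

A counter that sees only a $\gamma$ fraction of the users needs only about a $\gamma$ fraction of the flood. We therefore use a sequence of sketches that have more and more counters and see fewer and fewer users. Each sketch corrects the collisions in the previous one, as in multilevel Monte Carlo [Gil08]. The last needs no flood, because sampling and geometric noise already give privacy. Related uses of sampling appear in [GKM24, MSE25].

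To control the maximum error, each item is spread over logarithmically many edges of a sparse random graph, and a user reports just one of them. The edges of the frequent items form a forest, so their collisions with one another cancel exactly. This step is in the spirit of set-query sketches and invertible Bloom tables [Pri11, GM11], which [GKSS23] combine with subsampling. Finally, we design a flood distribution that lets all the edges of an item share the cost of a single counter, up to a factor $O(\log(2/\varepsilon))$.

Part ii is simpler. It repeats the hashed reports of [LWY22], hides them among the reports of fake users as in [CZ21], and applies Bennett's inequality. Part iii compares the information in two executions, one with many rare items and one with fewer frequent items.

### 1.2 Related Work

| Source | Messages per user | Error, up to constants |
|---|---|---|
| [BC20] | $d+1$ | $\Lambda/\varepsilon^2$ |
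| [GGK+19] | $O(d^{1/100})$ | $\sqrt{L\Lambda}/\varepsilon$ |
| [GKMP20, GKMPS21] | $1+O(d\Lambda/(\varepsilon n))$ * | $L/\varepsilon$ |
| [CZ21] | $k+1$ | $L+\sqrt{L\Lambda}/\varepsilon$ |
| [LWY22] | $O(1)$ * | $L+\sqrt{L\Lambda}/\varepsilon$ |
| Theorem 3.4 | $k+1\ge3$ * | $L/\varepsilon+\sqrt{L\Lambda/(k\varepsilon^{1+\eta})}$ |
| Theorem 4.3 | $k+1$ | $L/(k\ln(e+\varepsilon^2L/(k^2\Lambda)))+\sqrt{L\Lambda}/\varepsilon$ |
| Theorem 5.1 | $2$ * | $L/\varepsilon+\varepsilon^{-3/4}\sqrt{L\Lambda\ln(2/\varepsilon)}$ |

*Table 1. Shuffle-private histograms. An asterisk marks an expected value.*

Canonne and Gentle [CG24] state a bound of order $\sqrt{L\Lambda}/\varepsilon$ for a shuffled local protocol in a restricted parameter range. By Part iii, such a bound cannot extend to all $d$. Bitansky et al. [BEGI25] show that the shuffle model can compute arbitrary functions securely, but not with a constant number of messages.

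The closest lower bounds are due to Beimel et al. [BHNS20] and Chen et al. [CGKM21]. The former use mutual information to show that few messages cannot find a common element in a huge domain. The latter prove a domination lemma which, with a packing argument, yields error $\Omega(\min\{n,L/(k\log n)\})$ for small $\delta$. Part iii replaces $\log n$ by the factor that makes the bound tight.

## 2 Preliminaries

### 2.1 Shuffle Model

In a shuffle protocol, every user applies the same randomizer to their item and obtains a finite list of messages from a countable set. The analyzer sees the multiset of all messages. Write $T$ and $T'$ for this multiset on two datasets that differ in one item. The protocol is *$(\varepsilon,\delta)$-shuffle private* if
$$\Pr[T\in S]\le e^\varepsilon\Pr[T'\in S]+\delta$$
for all such datasets, all events $S$, and every value of the public randomness.

Let $d\ge 2$, and let $c_x$ be the number of users who hold $x$. A protocol with output $z$ *has error $\alpha$* if, on every dataset, $\max_x|z_x-c_x|\le\alpha$ with probability at least $9/10$.

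Our users send *data messages* and independent *noise messages*, whose law does not depend on the input. Let $P_0$ be the law of the multiset of all users' noise messages. Let $P_x$ be its law after adding the data messages of one user who holds $x$. Adding everyone else's data messages is post-processing, so it is enough to compare $P_x$ with $P_{x'}$.

**Fact 2.1.** *Such a protocol is $(\varepsilon,\delta)$-shuffle private if, for some $\kappa\le\varepsilon/3$ and all $x$ and $S$,*
$$(1-\kappa)P_0(S)-\delta/3\le P_x(S)\le(1+\kappa)P_0(S)+\delta/3.$$

To see this, chain the upper bound for $x$ with the lower bound for $x'$, and use $\frac{1+\kappa}{1-\kappa}\le\min(2,e^{3\kappa})$.

### 2.2 Probability

The negative binomial law $\mathrm{NB}(r,q)$ gives mass $\binom{m+r-1}{m}q^r(1-q)^m$ to each integer $m\ge0$. Its mean is $r(1-q)/q$, and it is the law of a sum of $n$ independent $\mathrm{NB}(r/n,q)$ variables. For integer $r$, it counts the failures before the $r$-th success in trials with success probability $q$.

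**Fact 2.2 (Bennett, Bernstein; see [BLM13]).** *Let $X$ be a sum of $N$ independent centered variables $X_i$. Each bound below holds with probability at least $1-2e^{-L}$.*

*a. If $|X_i|\le B$ and $\mathrm{Var}\,X\le v$, then $|X|=O\big(\sqrt{vL}+BL/\ln(e+B^2L/v)\big)$.*

*b. If $\Pr[|X_i|>z]\le2e^{-z/B}$ for all $z\ge0$, then $|X|=O\big(B(\sqrt{NL}+L)\big)$.*

## 3 Our Multilevel Histogram Protocol

The protocol $\mathcal P_{\rm multi}$ has three parameters: an integer $J\ge1$, a power of two $b\ge2$, and a real $M>0$. Hidden constants in this section depend only on $J$. Put
$$\gamma_j=b^{-j},\qquad\tau=b^{-J},\qquad V=\lceil8L\rceil,\qquad t=20V/\tau,\qquad\ell=L+\ln(12J/\delta).$$
We assume $n\ge V/\tau$. Otherwise users send nothing, and the all-zero output has error $O(L/\tau)$.

**Counters.** A *counter* is a pair of message types, $+$ and $-$. Its *value* is the number of $+$ messages minus the number of $-$ messages.

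Each counter has a parameter $a\in\{1/2,1/4,\dots\}$. As noise, it receives $G^++F$ plus messages and $G^-+F$ minus messages, where $G^\pm\sim\mathrm{NB}(1,a)$. An *unflooded* counter has $F=0$. An *$R$-flooded* counter has
$$F=\sum_{q\in\{a,2a,4a,\dots,1/2\}}F_q,\qquad F_q\sim\mathrm{NB}\big(\lceil\lambda q+\ln(1/q)\rceil,\,q\big),\qquad\lambda=\frac{1+\ell/R}{a}.\tag{2}$$
All variables $G^\pm$ and $F_q$ are independent, within and across counters. The users generate each $\mathrm{NB}(r,q)$ variable by contributing independent $\mathrm{NB}(r/n,q)$ shares. The flood $F$ does not affect the counter's value.

**The rough sketch.** This is a subsampled median sketch in the style of [CCF02]. It has $V$ rows of $\lceil\tau n/V\rceil$ unflooded counters with $a=1/2$. Public randomness assigns each item an independent uniform counter in each row.

**The graphs.** Let $K$ be a sufficiently large integer depending on $J$. For $0\le j\le J$, define
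$$\sigma_j=\frac{n}{M\gamma_j}\ \ (j<J),\qquad\sigma_J=\frac nt,\qquad s_j=\min(d,\lfloor\sigma_j\rfloor).$$
If $s_j\ge1$, let $R_j=\lceil\ln(Ks_j)\rceil$, and let graph $j$ have $D_j=Ks_jR_j$ vertices. For each item $y$, public randomness selects an independent uniform tuple of $2R_j$ distinct vertices. We read it as $R_j$ edges $(u^+_{y,i},u^-_{y,i})$, called the *edges of $y$*. If $s_j=0$, graph $j$ and its tables below are omitted.

**The levels.** Level $j\in\{0,\dots,J\}$ has a table $T_j$ with one counter per vertex of graph $j$. For $j\ge1$, it also has a table $T'_j$ with one counter per vertex of graph $j-1$. All counters of level $j$ use $a_j=\tau/(2\gamma_j)$. At levels $j<J$, a table on graph $i$ is $R_i$-flooded. Level $J$ is unflooded.

> **Algorithm 1: randomizer, on input $x$**
>
> 1. Independently for each row of the rough sketch, with probability $\tau/V$, send $+$ to the counter of $x$.
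> 2. Independently for each $j$, join level $j$ with probability $\gamma_j$. For each table of a joined level, pick an independent uniform edge $(u^+,u^-)$ of $x$ in that table's graph. Send $+$ to $u^+$ and $-$ to $u^-$.
> 3. Send a share of the noise of every counter.

> **Algorithm 2: analyzer**
>
> 1. Let $\hat c_x$ be $V/\tau$ times the median value of the counters of $x$ in the rough sketch. Let $H_j$ be the $s_j$ items with the largest $\hat c_x$, breaking ties by index.
> 2. For each $x$ and $j$, define a vector $w^j_x$ on the vertices of graph $j$. If $x\notin H_j$, or if the edges of the items in $H_j$ contain a cycle, set $w^j_x=0$. Otherwise these edges form a forest. Let $w_x^j$ be the unique vector that vanishes at the smallest vertex of each component and satisfies
> $$w^j_x(u^+_{y,i})-w^j_x(u^-_{y,i})=\mathbf 1[y=x]\qquad\text{for all }y\in H_j,\ i\in[R_j].$$
> 3. Identifying each table with its vector of values, output
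> $$z_x=\langle w^0_x,T_0\rangle+\sum_{j=1}^J\frac{\langle w^j_x,T_j\rangle-\langle w^{j-1}_x,T'_j\rangle}{\gamma_j}.$$

Three claims describe the protocol.

**Claim 3.1 (Accuracy).** *With probability at least $0.94$,*
$$\max_x|z_x-c_x|=O\big(L/\tau+\sqrt{LbM}\big).$$
*This remains true if a fixed set of users skips Steps 1 and 2 of Algorithm 1 and $c_x$ counts only the others.*

**Claim 3.2 (Privacy).** *Suppose $\kappa:=110(J+2)\tau\le1$. For all $x$, all events $S$, and every value of the public randomness,*
$$(1-\kappa)P_0(S)-\delta/3\le P_x(S)\le(1+\kappa)P_0(S).$$

**Claim 3.3 (Messages).** *Apart from at most two data messages at level $0$, the expected number of messages per user is*
$$O\left(\frac1b+\frac{\ell\ln(1/\tau)}{M\tau}\right).$$

We prove them in Sections 3.1 to 3.3. Together they give our main theorem.

**Theorem 3.4.** *Fix $\eta\in(0,1]$. For all $n$, $d$ and $k\ge2$, there is an $(\varepsilon,\delta)$-shuffle private protocol such that:*

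*a. Each user sends at most $k+1$ messages in expectation, each of $O(\log(nk))$ bits.*

*b. The error is $O_\eta\big(L/\varepsilon+\sqrt{L\Lambda/(k\varepsilon^{1+\eta})}\big)$.*

*Proof.* Let $J=\lceil2/\eta\rceil$, and let $b_0$ and $C$ be large constants depending on $J$. Take the least power of two $b\ge b_0$ for which $\kappa\le\varepsilon/3$. Then $b=O(\varepsilon^{-1/J})$ and $\tau=\Theta(\varepsilon)$. Set $M=C\ell\ln(1/\tau)/(k\tau)$.

Privacy follows from Claim 3.2 and Fact 2.1. By Claim 3.3, a user sends at most $2+\frac12+\frac k4\le k+1$ messages in expectation. Every counter receives at least two noise messages in expectation. Hence there are at most $n(k+1)$ message types, which bounds the message length.

Finally, $b\ln(1/\tau)=O(\varepsilon^{-\eta})$ and $\ell=O(L+\Lambda)$. Claim 3.1 therefore gives error
$$O\left(\frac L\varepsilon+\sqrt{\frac{L(L+\Lambda)}{k\varepsilon^{1+\eta}}}\right).$$
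Since $\eta\le1$, the contribution of $L^2$ under the root is $O(L/\varepsilon)$. ∎

### 3.1 Accuracy of $\mathcal P_{\rm multi}$

The vector $w_x^j$ should read an edge of $x$ as $1$ and any other edge as $0$. Its mistake on the $i$-th edge of $y$ is
$$f^j_x(y,i)=w^j_x(u^+_{y,i})-w^j_x(u^-_{y,i})-\mathbf 1[y=x].$$
For an omitted graph, set $f^j_x(y,\cdot)=-\mathbf 1[y=x]$. The next claim, proved in Appendix A, says that few users are misread. We drop the index $j$.

**Claim 3.5.** *Fix counts with $\sum_yc_y\le n$, a set $H$ of $s\ge1$ items, and $\theta>0$. If $H\ne[d]$, assume that $\theta\ge n/s$ and that $c_y\le\theta$ for all $y\notin H$. With probability $1-O(1/K)$ over the graph, every $x\in[d]$ satisfies:*

*a. The vector $w_x$ has at most $3R$ nonzero entries, each of magnitude at most $2$.*

*b. $|f_x|\le4$, and $\sum_yc_y\Pr_i[f_x(y,i)\ne0]\le2\theta$ for uniform $i\in[R]$.*

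*Proof of Claim 3.1.* The only property of the counts that we use is $\sum_yc_y\le n$. This covers the case where some users skip Steps 1 and 2.

*Rough estimates.* Fix $x$ and put $\nu=c_x\tau/V$. In one row, the value of its counter is $X+W+G^+-G^-$. Here $X\sim\mathrm{Bin}(c_x,\tau/V)$, and $W\ge0$ comes from other items. We have $\mathbb EW\le1$ and $\mathbb EG^\pm=1$, so the expected distance from $\nu$ is at most $\sqrt\nu+3$.

By Markov's inequality, the distance is at most $4\sqrt\nu+12\le\nu/2+20$ with probability at least $3/4$. The rows are independent, so by Hoeffding's inequality the median obeys this bound except with probability $e^{-V/8}\le e^{-L}$. Thus, with probability at least $0.99$,
$$|\hat c_x-c_x|\le c_x/2+t\qquad\text{for all }x.$$
Condition on a rough sketch with this property. This fixes the sets $H_j$ and leaves the law of the graphs and levels unchanged.

*Graphs.* Put $\theta_j=6n/\sigma_j+4t$. Explicitly,
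$$\theta_j=6M\gamma_j+4t\quad(j<J),\qquad\theta_J=10t.$$
Suppose $1\le s_j<d$, so that $s_j\ge\sigma_j/2$. Some $x\in H_j$ has $c_x\le n/s_j$, and every $y\notin H_j$ has $\hat c_y\le\hat c_x$. Hence $c_y\le3n/s_j+4t\le\theta_j$, and Claim 3.5 applies. It also applies when $s_j=d$. When $s_j=0$, conclusion b holds because $\theta_j\ge n$.

For large $K$, the conclusions hold for all $J+1$ graphs with probability at least $0.99$. Condition on such graphs.

*Bias.* The sum defining $z_x$ telescopes in expectation:
$$\mathbb Ez_x=c_x+\sum_yc_y\,\mathbb E_i f^J_x(y,i).$$
So the bias is at most $8\theta_J=O(L/\tau)$.

*Data messages.* At level $0$, a user holding $y$ contributes $\mathbf 1[y=x]+f^0_x(y,i)$. These contributions have total variance at most $32\theta_0$.

At level $j\ge1$, the user contributes $(f^j_x(y,i)-f^{j-1}_x(y,i'))/\gamma_j$ with probability $\gamma_j$, and zero otherwise. The indicator $\mathbf 1[y=x]$ cancels because the user writes to both tables. The total variance at this level is at most
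$$128(\theta_j+\theta_{j-1})/\gamma_j=O(bM+t/\tau).$$
The contributions are independent across users and levels, and each has magnitude $O(1/\tau)$. By Fact 2.2a, their sum deviates from its mean by $O(\sqrt{LbM}+L/\tau)$.

*Noise messages.* Since $R_j=O(L)$, only $O(L)$ counters have nonzero weight in $z_x$. A counter at level $j$ has weight at most $2/\gamma_j$ in magnitude, and $\Pr[|G^+-G^-|>z]\le2e^{-a_jz}$. Fact 2.2b with $B=4/\tau$ bounds the total noise by $O(L/\tau)$.

The last two bounds hold for all $x$ except with probability $4de^{-L}=0.04$. The total failure probability is at most $0.06$. ∎

### 3.2 Privacy of $\mathcal P_{\rm multi}$

Let $\psi$ be the mass function of one counter's noise $Y=(G^++F,\,G^-+F)$. It is positive on all of $\mathbb Z_{\ge0}^2$. For $y\in\mathbb Z^2_{\ge0}$, define the *deficit*
$$\Delta(y)=\left(1-\frac{\psi(y-(1,1))}{\psi(y)}\right)_+.$$
A single counter may have a large deficit with probability far above $\delta$. The flood (2) only controls the average over $R$ counters. The following claim is proved in Appendix A.

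**Claim 3.6.** *For $R$ independent $R$-flooded counters with parameter $a$, the average deficit exceeds $54a$ with probability at most $e^{-\ell}$.*

*Proof of Claim 3.2.* For $G\sim\mathrm{NB}(1,a)$ and every integer $g$, we have $\Pr[G=g-1]\le\Pr[G=g]/(1-a)$. Therefore $\psi(y-\mathbf e)\le\psi(y)/(1-a)$ for all $y\in\mathbb Z^2$ and $\mathbf e\in\{(1,0),(0,1)\}$. Applying this at $y-\mathbf e$ with the other unit vector gives $\psi(y-\mathbf e)\ge(1-a)\psi(y-(1,1))$. So for $y\in\mathbb Z^2_{\ge0}$,
$$1-a-\Delta(y)\le\frac{\psi(y-\mathbf e)}{\psi(y)}\le\frac1{1-a}.\tag{3}$$

The rows of the rough sketch and the levels are independent under both $P_0$ and $P_x$. So the ratio $P_x/P_0$ is a product with one factor for each. By (3), each row's factor lies in $[1-\tau/V,1+\tau/V]$. The rows together contribute a factor in $[1-\tau,e^\tau]$.

The factor of level $j$ is
$$1-\gamma_j+\gamma_j\,\mathbb E\prod\frac{\psi(y-\mathbf e)}{\psi(y)}.$$
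The expectation is over the user's choice of edges. The product is over the at most four distinct counters that they write to, each with its own $\psi$, observed pair $y$, and sign $\mathbf e$.

Since $(1-a)^{-4}\le1+30a$ for $a\le1/2$, this factor is always at most $1+30\gamma_ja_j=1+15\tau$. Thus $P_x/P_0\le e^{15(J+2)\tau}\le1+\kappa$ everywhere.

For the lower bound, the factor of level $J$ is at least $1-\gamma_J=1-\tau$. At level $j<J$, (3) shows that the product is at least $1-\sum(a_j+\Delta(y))$. Each message to a table on graph $i$ goes to a uniform member of a fixed set of $R_i$ distinct counters. By Claim 3.6, all of these sets have average deficit at most $54a_j$, except with $P_0$-probability $4e^{-\ell}$. In that case the factor is at least $1-220\gamma_ja_j=1-110\tau$.

Multiplying the factors gives $P_x/P_0\ge1-\kappa$ outside a set of $P_0$-probability $4Je^{-\ell}\le\delta/3$. ∎

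### 3.3 Message Complexity of $\mathcal P_{\rm multi}$

*Proof of Claim 3.3.* Outside level $0$, a user sends at most $\tau+4\sum_{j\ge1}b^{-j}=O(1/b)$ data messages in expectation.

We count the expected noise messages of all $n$ users together. The rough sketch receives $2V\lceil\tau n/V\rceil\le4\tau n$. Table $T_J$ receives $O(s_JL)=O(\tau n)$, and table $T'_J$ receives $O(s_{J-1}L)=O(nL/(M\tau))$.

For a flooded counter, (2) gives
$$\mathbb EF\le\sum_q\left(\lambda+\frac{1+\ln(1/q)}q\right)=O(\lambda\ln(1/a)).$$
This also bounds $\mathbb EG^\pm$. So a table at level $j<J$ on graph $i\in\{j-1,j\}$ receives
$$O\left(s_iR_i\Big(1+\frac{\ell}{R_i}\Big)\frac{\gamma_j}{\tau}\ln\frac1\tau\right)=O\left(\frac{n\ell\ln(1/\tau)}{M\tau}\right),$$
where we used $s_i\gamma_j\le n/M$ and $R_i=O(\ell)$. Sum over the tables and divide by $n$. ∎

## 4 Reducing the Dependence on the Domain Size

We now prove Part ii of Theorem 1.1, using a variant of the hashed reports of [LWY22].

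Let $Q$ be a power of two with $2\le Q\le n$. Let $\mathbb F$ be the smallest field of characteristic two with at least $n\lceil\log_2d\rceil$ elements. Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\{0,1\}^{\log_2Q}$. Let $p_x$ be the polynomial whose coefficients are the $\lceil\log_2d\rceil$ bits of $x-1$.

A *report* is a triple $(\xi,\zeta,y)\in\mathbb F^2\times\{0,1\}^{\log_2Q}$. It *supports* $x$ if $\pi(\zeta\,p_x(\xi))=y$. Each item is supported by exactly a $1/Q$ fraction of all reports.

> **Algorithm 3: the protocol $\mathcal P_{\rm hash}$, with parameters $h$ and $Q$**
>
> A user holding $x$ sends $h$ independent uniform reports that support $x$. As noise, they also send $h$ independent uniform reports.
>
> Suppose the analyzer receives $N$ reports, of which $N_x$ support $x$. It outputs
> $$z_x=\frac{N_x-N/Q}{h(1-1/Q)},$$
> clipped to $[0,n]$.

**Claim 4.1 (Accuracy).** *Suppose at most $n$ users send their data reports, and a fixed number of noise reports brings the total to $N$. Let $c_x$ count those users, and let $v\ge N/Q+h$. With probability at least $0.98$,*
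$$\max_x|z_x-c_x|\le1+O\left(\frac{\sqrt{vL}}h+\frac{L}{h\ln(e+L/v)}\right).$$

**Claim 4.2 (Privacy).** *If $nh/Q\ge36h^2\Lambda/\varepsilon^2$, then $\mathcal P_{\rm hash}$ is $(\varepsilon,\delta)$-shuffle private.*

As in [CZ21], a corrupt user may send arbitrary messages, but only as many as an honest user.

**Theorem 4.3.** *Let $n\ge72\Lambda/\varepsilon^2$ and let $k\ge1$ be an integer. There are $h$ and $Q$ for which $\mathcal P_{\rm hash}$ is $(\varepsilon,\delta)$-shuffle private and:*

*a. Each user sends at most $k+1$ messages of $O(\log n+\log L)$ bits, with no public randomness.*

*b. The error is*
$$O\left(\frac{L}{k\ln(e+\varepsilon^2L/(k^2\Lambda))}+\frac{\sqrt{L\Lambda}}\varepsilon\right).$$

*c. Any $m$ corrupt users change each estimate by at most $4m$.*

*Proof.* Put $\mu=\Lambda/\varepsilon^2$ and $h=\min\{\lfloor(k+1)/2\rfloor,\lfloor n/(72\mu)\rfloor\}$. Let $Q\ge2$ be the largest power of two not exceeding $n/(36h\mu)$. Then $36h^2\mu\le nh/Q<72h^2\mu$, so Claim 4.2 gives privacy. Part a is immediate.

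Claim 4.1 with $v=145h^2\mu$, together with $h\le k$, gives error
$$O\left(\sqrt{L\mu}+\frac{L}{h\ln(e+L/(k^2\mu))}\right).$$
If $h=\lfloor(k+1)/2\rfloor$, this is Part b. Otherwise $L/h\le144L\mu/n$, which is $O(\sqrt{L\mu})$ when $n\ge\sqrt{L\mu}$. When $n<\sqrt{L\mu}$, clipping already gives the bound.

For Part c, the corrupt users change $N_x$ by at most $2hm$, and $h(1-1/Q)\ge h/2$. ∎

### 4.1 Accuracy of $\mathcal P_{\rm hash}$

*Proof of Claim 4.1.* Let $x'\ne x$. In a uniform report that supports $x'$, the pair $(\xi,\zeta)$ is uniform. The report therefore supports $x$ with probability
$$\frac1Q+\Big(1-\frac1Q\Big)\Pr_\xi[p_x(\xi)=p_{x'}(\xi)],$$
and the last probability is at most $1/n$. Before clipping, $z_x$ thus has bias at most $1$. The indicators in $N_x$ are independent, and their total variance is at most $N/Q+h$. Apply Fact 2.2a and a union bound over $x$. ∎

### 4.2 Privacy of $\mathcal P_{\rm hash}$

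*Proof of Claim 4.2.* Shuffle the $nh$ noise reports with the $h$ data reports of one user who holds $x$. Relative to the uniform law, the resulting sequence has density $Q^h\binom{N_x}h/\binom{nh+h}h$. Whenever $N_{x'}>h$, it follows that
$$\frac{P_x}{P_{x'}}=\frac{\binom{N_x}h}{\binom{N_{x'}}h}\le\left(\frac{N_x}{N_{x'}-h}\right)^h.$$
Let $\nu=nh/Q$. Under $P_x$, Chernoff bounds give $N_x\le\nu+\sqrt{3\nu\Lambda}+h$ and $N_{x'}\ge\nu-\sqrt{3\nu\Lambda}$, except with probability $2e^{-\Lambda}=\delta$. By hypothesis,
$$\rho:=\frac{\sqrt{3\nu\Lambda}+h}{\nu}\le\Big(\frac1{\sqrt{12}}+\frac1{36}\Big)\frac\varepsilon h\le\frac{\varepsilon}{3h}.$$
On that event the ratio is at most $\big(\frac{1+\rho}{1-\rho}\big)^h\le e^\varepsilon$. ∎

### 4.3 Making $\mathcal P_{\rm multi}$ Robust to Manipulation

Two extra messages protect the protocol of Theorem 3.4. Run it alongside $\mathcal P_{\rm hash}$ with $k=1$, each with parameters $(\varepsilon/2,\delta/2)$, and enforce the message quota on the hashed reports. Let $\alpha$ be the error bound of $\mathcal P_{\rm hash}$. Project each multilevel estimate onto the interval of radius $\alpha$ around the hashed estimate.

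Without corruption, all these intervals contain the true counts with probability at least $0.98$. So the error bound of Theorem 3.4 still holds, with probability at least $0.92$. With $m$ corrupt users, the error is at most $2\alpha+4m$. Up to constants, this is no worse than the guarantee of [CZ21] under attack.

## 5 Reducing Message Complexity to Two

We now let a small random fraction of the users send one hashed report in place of an edge. The messages they save pay for all the overhead.

**Theorem 5.1.** *There is a constant $C$ such that, for all $d$ and all $n\ge C\Lambda/\varepsilon^2$, some $(\varepsilon,\delta)$-shuffle private protocol sends at most two messages per user in expectation and has error*
$$O\left(\frac L\varepsilon+\frac{\sqrt{L\Lambda\ln(2/\varepsilon)}}{\varepsilon^{3/4}}\right).$$

*Proof.* Use $\mathcal P_{\rm multi}$ with $J=4$ and $M=b\ell\ln(1/\tau)/\tau$. The bound in Claim 3.3 is then at most $C_1/b$ for an absolute constant $C_1\ge1$. Take the least power of two $b\ge2C_1$ with $\kappa\le\varepsilon/6$, and set $\varphi=2C_1/b$. Then $\tau=\Theta(\varepsilon)$ and $\varphi=\Theta(\varepsilon^{1/4})$. As before, the case $n<V/\tau$ is trivial.

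Put $\rho=\tau/\varphi\le1$ and $\nu_0=3\rho^{-2}\ln(3/\delta)$. The bound on $n$ lets us choose a power of two $Q\in[2,n]$ such that $\nu:=n\varphi/(2Q)$ lies in $[\nu_0,2\nu_0)$.

With probability $\varphi$, a user *switches*: they skip Steps 1 and 2 of Algorithm 1 and send one uniform report that supports their item. Every user performs Step 3 and also sends $\mathrm{Poisson}(\varphi/2)$ uniform reports as noise. The analyzer adds the estimate of Algorithm 2 to that of Algorithm 3 with $h=1$.

*Messages.* The expected number per user is at most
$$2(1-\varphi)+\frac{C_1}b+\varphi+\frac\varphi2=2.$$

*Privacy.* Write $P_x=(1-\varphi)P'_x+\varphi P''_x$, where $P''_x$ is the law when the user switches. The law $P'_x$ satisfies the bounds of Claim 3.2, because the noise reports are independent of the counters.

Under $P_0$, the multiplicities of the reports are i.i.d. Poisson variables. Hence $P''_x/P_0=N_x/\nu$. The count $N_x$ has law $\mathrm{Poisson}(\nu)$ under $P_0$, and law $1+\mathrm{Poisson}(\nu)$ under $P''_x$. Chernoff bounds and $1/\nu\le\rho$ give
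$$(1-\rho)P_0(S)-\delta/3\le P''_x(S)\le(1+2\rho)P_0(S)+\delta/3.$$
The mixture therefore satisfies Fact 2.1 with parameter $\kappa+2\varphi\rho=\kappa+2\tau\le\varepsilon/3$.

*Accuracy.* Condition on the set of users who switch and on the total number $N$ of reports. By Markov's inequality, $N\le150\varphi n$ with probability at least $0.99$. In that case $N/Q\le300\nu$. Claims 3.1 and 4.1 bound the total error by
$$O\left(\frac L\tau+\sqrt{LbM}+\sqrt{\nu L}\right)=O\left(\frac L\tau+\tau^{-3/4}\sqrt{L\ell\ln(1/\tau)}\right).$$
The total failure probability is at most $0.09$. Substituting $\ell=O(L+\Lambda)$ and $\tau=\Theta(\varepsilon)$ finishes the proof. ∎

## 6 A Matching Lower Bound for Large Domains

We use one standard consequence of privacy, proved in Appendix A. Information is measured in nats.

**Claim 6.1.** *Let $X$ be uniform on $d'$ values, and let $P_x$ be the law of $T$ given $X=x$. If $P_x(S)\le e^{\varepsilon'}P_{x'}(S)+\delta'$ for all $x,x',S$, then $I(X;T)\le\ln2+\varepsilon'+\delta'\ln d'$.*

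**Theorem 6.2.** *Let $d\ge n^2$, $\delta\le n^{-2}$ and $k\ge1$. Suppose an $(\varepsilon,\delta)$-shuffle private protocol has error $\alpha$, and on every input a user sends at most $k+1$ messages in expectation. Then, even with public randomness and arbitrarily long messages,*
$$\alpha=\Omega\left(\min\left\{n,\ \frac{L}{k\ln(e+\varepsilon L/(k\Lambda))}\right\}\right).$$

*Proof.* We have $\alpha\ge1/2$. Otherwise rounding would recover all counts with probability $9/10$, contradicting $e^\varepsilon/10+\delta<9/10$. Define
$$A=\lfloor2\alpha\rfloor+1,\qquad h=\min\left\{A,\left\lfloor\frac{\ln(1/\delta)}{4\varepsilon}\right\rfloor\right\},\qquad g=\lceil A/h\rceil,\qquad t=gh.$$
Then $h\ge1$, $2\alpha<t\le8\alpha$, and $g=O(1+\varepsilon\alpha/\Lambda)$. If $t>n$, we are done.

Otherwise let $s=\lfloor n/t\rfloor$, so that $n\le2st$ and $s\le n/2$. Choose $s$ disjoint blocks of $[d]$, each of size $d'=\lfloor d/s\rfloor\ge\sqrt d$. A *pattern* consists of one uniformly random item from each block.

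Form $g$ groups of $sh$ users. A group *holds* a pattern if each of the pattern's items is held by $h$ designated members. Leftover users hold item $1$. Let $T_i$ be the multiset sent by group $i$, and let $T$ be the multiset of all messages. All information quantities below are conditioned on the public randomness.

*Step One: independent patterns.* Let the groups hold independent patterns $X_1,\dots,X_g$. Changing one entry of one pattern changes $h$ users. By group privacy [Vad17], $T$ is $(h\varepsilon,\delta_h)$-private with respect to that entry, where $\delta_h=he^{h\varepsilon}\delta$.

The $gs$ entries are independent. So $I(X_1,\dots,X_g;T)$ is at most the sum, over the entries, of the information about one entry given all the others. Claim 6.1 gives
$$I(X_1,\dots,X_g;T)\le gs(\ln2+h\varepsilon+\delta_h\ln d').$$
Given $T$, the tuple $(T_1,\dots,T_g)$ has at most $(g+1)^{|T|}$ possible values. Its conditional entropy is therefore at most $n(k+1)\ln(g+1)$. The pairs $(X_i,T_i)$ are independent, so
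$$\sum_{i=1}^gI(X_i;T_i)\le gs(\ln2+h\varepsilon+\delta_h\ln d')+n(k+1)\ln(g+1).\tag{4}$$

*Step Two: one shared pattern.* Now let every group hold the same pattern $X$. The $T_i$ are independent given $X$, and each pair $(X,T_i)$ has the same law as $(X_i,T_i)$ had in Step One. Hence $I(X;T)\le\sum_iI(X;T_i)$, and this sum is bounded by (4).

Apart from the known leftover users, each item of $X$ has count $t>2\alpha$ and all other items have count zero. So the protocol's output determines $X$ with probability at least $9/10$. Fano's inequality gives
$$I(X;T)\ge0.9\,s\ln d'-\ln2.$$

*Step Three: comparison.* We have $g\delta_h=te^{h\varepsilon}\delta\le n\delta^{3/4}\le\delta^{1/4}<1/3$. Combining the two steps and dividing by $s$ gives
$$\tfrac12\ln d'\le(g+1)\ln2+t\varepsilon+2t(k+1)\ln(g+1).$$
Thus $L=O\big(\alpha k\ln(e+\varepsilon\alpha/\Lambda)\big)$. If $\alpha\ge L/k$, the theorem holds. Otherwise, replace $\alpha$ by $L/k$ inside the logarithm and rearrange. ∎

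**Corollary 6.3.** *Let $n\ge72\Lambda/\varepsilon^2$, $d\ge n^2$ and $\delta\le n^{-2}$. Suppose either that $L/\Lambda\ge(k/\varepsilon)^{2+\eta}$ for a constant $\eta>0$, or that $k$ and $\varepsilon$ are constants and $L=\Omega(\Lambda)$. Then the optimal error with $k+1$ messages per user is*
$$\Theta\left(\min\left\{n,\ \frac{L}{k\ln(e+L/\Lambda)}\right\}\right).$$

*Proof.* The lower bound follows from Theorem 6.2, since $\varepsilon/k\le1$. For the upper bound, let $r=\varepsilon^2L/(k^2\Lambda)$. In both cases $r=\Omega(1)$ and $\ln(e+r)=\Theta(\ln(e+L/\Lambda))$. Moreover,
$$\frac{\sqrt{L\Lambda}}\varepsilon=\frac{L}{k\sqrt r}=O\left(\frac{L}{k\ln(e+r)}\right).$$
Apply Theorem 4.3, whose clipped estimates never err by more than $n$. ∎

## References

- [BC20] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
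- [BEM+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.
- [BHNS20] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. arXiv:2009.13510.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BNS16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- [CG24] C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. arXiv:2408.04888.
- [CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. arXiv:2009.09604.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
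- [CZ21] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. arXiv:2104.02739.
- [GGK+19] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56(3), 2008.
- [GKM24] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: error-optimal and communication-efficient. ITC 2024.
- [GKMP20] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages: near-optimal accuracy with vanishing communication overhead. ICML 2020.
- [GKMPS21] B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: almost central accuracy in almost a single message. ICML 2021.
- [GKSS23] A. Gascón, P. Kairouz, Z. Sun, A. T. Suresh. Federated heavy hitter recovery under linear sketching. arXiv:2307.13347.
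- [GM11] M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. Allerton 2011.
- [LWY22] Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. CCS 2022.
- [MSE25] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. IEEE S&P 2025.
- [Pri11] E. Price. Efficient sketches for the set query problem. SODA 2011.
- [Vad17] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, Springer, 2017.

## Appendix A: Technical Claims

### Proof of Claim 3.5

If $x\notin H$, then $w_x=0$, and the claim follows from $c_x\le\theta$. For the items in $H$, consider the multigraph formed by their $sR=D/K$ edges. Since $D\ge4R$, any $m$ specified edge endpoints take specified values with probability at most $(2/D)^m$. Also, $se^{-R}\le1/K$. We exclude four bad events.

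*A cycle.* There are no loops. The expected number of cycles of length $m\ge2$ is at most
$$(2sR)^m\,D^m\,(2/D)^{2m}=(8/K)^m.$$
So the graph is a forest except with probability $O(1/K)$.

*Three edges of one item in a common tree.* Fix three edges. We bound the expected number of trees that contain them and $m$ other edges. There are at most $4^{m+3}$ rooted plane trees of this size, and at most $(m+3)^3$ placements of the fixed edges. There are at most $(sR)^m$ choices of the other edges, $2^{m+3}$ orientations, and $D^{m+4}$ vertex labelings. Each configuration occurs with probability at most $(2/D)^{2m+6}$. The sum over $m$ is at most
$$\frac{32^3}{D^2}\sum_{m\ge0}(m+3)^3(32/K)^m=O(D^{-2}).$$
A union bound over at most $sR^3$ triples gives probability $O(R/(K^2s))=O(1/K)$.

*Large components.* Suppose the components that contain the $2R$ endpoints of $x$ have more than $3R$ vertices in total. Starting from those endpoints, we can add $R$ further edges one at a time, each reaching a new vertex. This gives a forest with $2R$ ordered roots and $3R$ vertices, which has at most $4^{3R}$ possible shapes. For large $K$, the probability is at most
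$$4^{3R}\,(2sR)^R\,D^{3R}\,(2/D)^{4R}=(2048/K)^R\le e^{-R}.$$
A union bound over $x\in H$ gives $1/K$.

Outside these three events, every path contains at most two edges of $x$, so $|w_x|\le2$. The vector $w_x$ vanishes on components with no edge of $x$, so its support has size at most $3R$. This proves Part a. It also gives $|f_x|\le4$, with $f_x(y,i)=0$ for all $y\in H$.

*Collisions with items outside $H$.* Assume $H\neq[d]$, and condition on edges of $H$ that avoid the three events. Fix $x\in H$. For $y\notin H$, let $n_y$ be the number of its endpoints in the support of $w_x$. Then $\Pr_i[f_x(y,i)\ne0]\le n_y/R$.

The $n_y$ are independent. Given the earlier endpoints of $y$, each endpoint hits the support with probability at most $6R/D$. Since $c_y\le\theta$, we have $e^{c_y/\theta}-1\le2c_y/\theta$. Therefore
$$\mathbb E\exp\left(\sum_{y\notin H}\frac{c_yn_y}\theta\right)\le\exp\left(2R\cdot\frac{6R}D\cdot\frac{2n}\theta\right)\le e^{24R/K}\le e^R,$$
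where we used $\theta\ge n/s$. By Markov's inequality, $\sum_{y\notin H}c_yn_y\le2R\theta$ except with probability $e^{-R}$. A union bound over $x\in H$ proves Part b. ∎

### Proof of Claim 3.6

Fix a scale $q$ in (2), and let $r=\lceil\lambda q+\ln(1/q)\rceil$. Define
$$\rho(m)=\frac{\Pr[F_q=m-1]}{\Pr[F_q=m]}.$$
Then $\rho(0)=0$, and $\rho(m)=\frac{m}{(m+r-1)(1-q)}$ for $m\ge1$. In both cases $1-\rho(m)\le r/(m+r)$.

So $1-\rho(F_q)>8q$ implies $F_q+r<r/(8q)$. This requires $r$ successes in the first $N=\lfloor r/(8q)\rfloor$ trials, which has probability at most $\binom Nrq^r\le(e/8)^r\le e^{-r}$. Since $1-\rho\le1$,
$$\mathbb E\,(1-\rho(F_q)-8q)_+\le e^{-r}.$$

The noise $Y$ is the sum of $(F_q,F_q)$ and an independent variable. Hence
$$\frac{\psi(y-(1,1))}{\psi(y)}=\mathbb E[\rho(F_q)\mid Y=y].$$
Jensen's inequality gives $\mathbb E(\Delta(Y)-8q)_+\le e^{-r}$. Markov's inequality then gives
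$$\Pr[\Delta(Y)>9q]\le e^{-r}/q\le e^{-\lambda q}.$$

Rounding up to the next scale shows that $\Pr[\Delta(Y)>18q]\le e^{-\lambda q}$ for every real $q\in[a,1/2]$. For $q>1/2$ the same bound is trivial, because $\Delta\le1$. Thus $\Delta(Y)$ is stochastically dominated by $18(a+E/\lambda)$, where $E$ is a standard exponential variable.

Since $\mathbb E\,e^{E/2}=2$, a sum of $R$ independent copies of $E$ exceeds $2(R+\ell)$ with probability at most $2^Re^{-R-\ell}\le e^{-\ell}$. Otherwise the average deficit is at most
$$18\left(a+\frac{2(R+\ell)}{\lambda R}\right)=54a.\qquad∎$$

### Proof of Claim 6.1

Fix a value $x_0$, and let $\bar P$ be the marginal law of $T$. Introduce a random bit $B$ with
$$\Pr[B=0\mid X=x,\ T=y]=\min\{1,\ e^{\varepsilon'}P_{x_0}(y)/P_x(y)\}.$$
The hypothesis gives $\Pr[B=1]\le\delta'$. Define a probability law $W$ by $W(y,0)=P_{x_0}(y)/2$ and $W(y,1)=\bar P(y)/2$. Then
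$$I(X;T)\le I(X;T,B)\le\mathbb E\ln\frac{\Pr[T,B\mid X]}{W(T,B)}.$$
The ratio is at most $2e^{\varepsilon'}$ when $B=0$. It is at most $2d'$ when $B=1$, because $P_x\le d'\bar P$. Taking the expectation proves the claim. ∎
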